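# Resolution-free compressed sensing: ℓ¹ recovery of any fixed sparse vector from linearly many Fourier samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that the number of Fourier samples needed by ℓ¹ minimization need not grow with the resolution. For the discrete Fourier transform on $\mathbb Z_N^D$ and integers $s,r\ge1$, we construct a random set of at most $C_Drs$ frequencies. For any fixed support of size $s$, with probability at least $1-2^{-r}$, basis pursuit recovers every vector on that support exactly. Noise is amplified by at most $C_D(N^D/s)^{1/r}$, and no decoder can improve the order of this exponent. Exact recovery extends to total variation minimization and to spikes off the grid. It also extends to wavelet sparsity with a known budget at each scale, at an extra cost given by the entropy of the budgets. Band-limited wavelets allow the unweighted program, while for other wavelets we use weights that depend on the resolution. The constants depend only on $D$, but they are very large.**

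## I. Introduction

In this paper we remove the resolution from the sample complexity of Fourier compressed sensing.

Our starting point is the work of Adcock, Hansen, Poon and Roman [1], [2]. They proved that coherent problems can be subsampled by taking all low frequencies and a decreasing fraction of the higher ones. They also observed that such a multilevel scheme enhances resolution: a fixed number of samples recovers finer detail when it is spread over a larger problem. Their theorems do not allow this to continue indefinitely. Like the theorem of Candès, Romberg and Tao [3], they require a number of samples that contains the factor $\log N$.

We prove that this factor can be avoided by the choice of sampling pattern. There are two main conclusions.

(i) *Exact recovery is independent of the resolution.* In fixed dimension and at any fixed confidence level, $O(s)$ Fourier samples suffice for basis pursuit to recover a given $s$-sparse vector, however large $N$ is. The support is arbitrary, provided that it does not depend on the random draw. The signs and amplitudes are unrestricted.

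(ii) *Stability does depend on the resolution.* With $O(rs)$ samples, noise is amplified by at most a constant times the $r$th root of the ratio of problem size to sparsity. A power loss with an exponent of this order is unavoidable.

The construction applies the multilevel principle of [1] in an auxiliary space. A random homomorphism maps the signal domain into a torus of large but fixed dimension. There, most points of any support are well separated, and only a rapidly decreasing proportion need finer scales to be told apart. We sample the low frequencies of this torus fully and give the higher levels geometrically decreasing budgets. Every character of the torus pulls back to an ordinary Fourier sample of the signal.

The results concern orders of growth. Our constants are far too large to recommend the scheme for a scanner.

## II. Background

### A. Compressed sensing with Fourier samples

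Let $G=\mathbb Z_N^D$ and $e(t)=\exp(2\pi it)$. For $x\in\mathbb C^G$ write
$$\hat x(\omega)=\sum_{u\in G}x(u)\,e(-\omega\cdot u/N).$$
A set used as a subscript denotes restriction to that set. Given $\Omega\subseteq G$ and data $y$ with $\|y-\hat x_\Omega\|_2\le\eta$, *basis pursuit* is the program
$$\min_{z\in\mathbb C^G}\|z\|_1\quad\text{subject to}\quad\|\hat z_\Omega-y\|_2\le\eta.\tag{1}$$
If $\Omega$ is uniformly random and $\eta=0$, then $O(s\log|G|)$ samples recover a fixed $s$-sparse vector with high probability [3], [4]. The guarantees for variable density and multilevel sampling in [1], [2], [5], [6] contain one or more such logarithms. The guarantees for random Fourier samples off the grid in [7], [8] also contain logarithmic factors.

### B. The logarithmic barrier

Several results suggest that a logarithm is intrinsic to (1). Gaussian matrices need on the order of $s\log(|G|/s)$ rows, even for a single signal [9]. Uniformly subsampled Fourier matrices have the Gaussian threshold for random signals of proportional sparsity [10]. Any matrix for which basis pursuit recovers *all* $s$-sparse vectors at once also needs this order of rows [11]. The last result explains why we must fix the support before drawing $\Omega$.

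Linear bounds are known for other decoders or under restrictions on the signal. Prony's method uses $2s$ samples [12]. Peeling decoders use $O(s)$ samples in random support models [13], including models with wavelet sparsity [14]. In one dimension, convex recovery from $O(s)$ low frequencies succeeds if the spikes are separated by a multiple of $1/s$ [15]. The tensor method of [16] uses polynomially many samples, independently of the separation.

The closest precedent for basis pursuit comes from convex geometry. Barvinok, Lee and Novik [17] used trigonometric curves to construct centrally symmetric polytopes of dimension $s^{1+o(1)}$, with arbitrarily many vertices, in which most sets of $s$ vertices span faces. This corresponds to recovery of most signed supports by a designed matrix. We know of no earlier linear bound for (1) with Fourier samples and an arbitrary support.

Two techniques below are borrowed. Interpolation by powers of the Fejér kernel, with a correction of the gradient, comes from [15]. Repeated hashing with decreasing budgets comes from sublinear sparse recovery algorithms [18], [19]. Here the hashing is used to build a dual certificate, and the decoder knows nothing about it.

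## III. New concepts

Fix
$$d=\max\{26,D+3\},\qquad L=4d,\qquad p=2L+2.$$
For a real vector, $|z|$ is its maximum norm. On a torus $\mathbb T^k=\mathbb R^k/\mathbb Z^k$, $\|y\|$ is the corresponding distance to zero.

The integer $R_0$ will be chosen sufficiently large in terms of $d$, and then $K_0$ sufficiently large in terms of $d$ and $R_0$. Let $K\ge K_0$ be an integer and put $n=K^d$. Eventually $n$ will be proportional to $s$. The *levels* are the numbers $R=R_0,2R_0,4R_0,\dots$ that do not exceed $n^{1/12}$.

### A. Random lifting

**Definition 1.** *Let $\alpha$ be uniform among the $d\times D$ matrices over $\mathbb Z_N$ that are injective on $G$. The random lifting is the map*
$$\iota:G\to\mathbb T^d,\qquad \iota(u)=\alpha u/N.$$
*For the domain $\mathbb R^D$ and a length $\Delta>0$, we instead put $\iota(u)=\alpha u \bmod \mathbb Z^d$, where $\alpha$ has independent $\mathcal N(0,\Delta^{-2})$ entries.*

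In both cases, the character of $\mathbb T^d$ with frequency $k\in\mathbb Z^d$ pulls back to the character with frequency $\alpha^\top k$.

### B. Asymptotic separation

We cannot expect all points of a lifted support to be $1/K$ apart when $n$ is proportional to $s$. We require only that crowded points become rare at fine scales. This is the counterpart of the asymptotic sparsity of [1].

**Definition 2.** *For a finite set $T\subset\mathbb T^d$, let $\operatorname{cr}_T(\lambda)$ be the number of its points that have another point of $T$ within distance $\lambda/K$. We call $T$ asymptotically separated if*
$$\operatorname{cr}_T(R_0)\le nR_0^{-12},\qquad \operatorname{cr}_T(R^{-1/2})\le\tfrac12n(2R)^{-12}\quad\text{for every level }R.\tag{2}$$

### C. Lifted multilevel sampling

Each higher level is a union of random linear images of a box.

**Definition 3.** *Let $A$ be a positive integer and let $1/A\le\rho\le1/40$. Put $Q=\lfloor1/(20\rho)\rfloor$. Let $M'$ be an $L\times d$ matrix with independent entries, each a sum of $d+1$ independent uniform elements of $\{1,\dots,A\}$. An $(A,\rho)$-hash is the matrix*
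$$M=M'+(d^2+d+1)A\begin{pmatrix}I_d\\0\end{pmatrix},$$
*conditioned to be injective modulo every prime not exceeding $2Q$.*

Lemma 9 shows that the conditioning event has probability at least $1/2$. At level $R$ we use the parameters
$$J=\lceil(n/R^5)^{1/L}\rceil,\qquad \rho=R^{1/L}/J,\qquad A=\lceil RK/J\rceil,\qquad H=R^4.$$
We suppress their dependence on $R$. For large $K_0$ they satisfy
$$2\le J\le2K^{1/4},\qquad \rho^L\le R^6/n\le n^{-1/2},\qquad A\rho\ge1,\qquad RK\le AJ\le2RK.\tag{3}$$

**Definition 4.** *At each level $R$, draw $(A,\rho)$-hashes $M_{R,1},\dots,M_{R,H}$, all independently. Put*
$$\Lambda_0=\{k\in\mathbb Z^d:|k|\le pK\}\ \cup\ \bigcup_R\bigcup_{h=1}^H\{M_{R,h}^\top z:z\in\mathbb Z^L,\ |z|\le pJ\},$$
$$\Lambda=\Lambda_0+\{0,\pm K\mathbf e_1,\dots,\pm K\mathbf e_d\},$$
*where the $\mathbf e_i$ are the coordinate vectors. With an independent random lifting, the set $\alpha^\top\Lambda$ is a lifted multilevel sampling scheme.*

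Level $R$ contributes $O(HJ^L)=O(n/R)$ frequencies, each of size $O(RK)$. Hence $|\Lambda|\le C_dn$.

## IV. Main results

In this section $C$ depends only on $D$.

**Theorem 5.** *Let $G=\mathbb Z_N^D$, and let $1\le s\le|G|$ and $r\ge1$ be integers. There is a random set $\Omega\subseteq G$, a union of independent lifted multilevel schemes, such that*
$$|\Omega|\le Crs$$
*and the following holds. For each fixed $S\subseteq G$ with $|S|\le s$, with probability at least $1-2^{-r}$, every minimizer $\xi$ of (1) satisfies*
$$\|\xi-x\|_1\le C\left(\frac{|G|}{s}\right)^{1/r}\big(\|x_{S^c}\|_1+\eta\big),\tag{4}$$
*simultaneously for all $x$, $y$ and $\eta$ with $\|y-\hat x_\Omega\|_2\le\eta$. In particular, every vector supported in $S$ is recovered exactly from noiseless data.*

For $f\in\mathbb C^G$, let $\nabla f(u)=(f(u+\mathbf e_i)-f(u))_{i=1}^D$ and $\operatorname{TV}(f)=\sum_u\|\nabla f(u)\|_2$.

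**Corollary 6.** *Let $\Omega$ and $S$ be as in Theorem 5. With probability at least $1-2^{-r}$, every $f$ whose gradient is supported in $S$ uniquely minimizes $\operatorname{TV}$ among the images with the same Fourier coefficients on $\Omega\cup\{0\}$.*

We next consider wavelets. Let $N=2^\ell$ and take a periodic orthonormal multiresolution analysis $V_0\subset\dots\subset V_\ell=\mathbb C^G$. Thus $V_j$ has an orthonormal basis
$$\phi_j(\cdot-2^{\ell-j}k),\qquad k\in\mathbb Z_{2^j}^D.$$
The space $V_{j+1}\ominus V_j$ is the orthogonal sum of $2^D-1$ *subbands of scale $j$*. Each has an orthonormal basis of the same form, with a generator $\psi_b$. We count $V_0$ as one more subband of scale $0$.

We call the wavelet basis *band-limited* if, for every subband of scale $j$, each residue class modulo $2^j$ contains at most $2^D$ frequencies at which $\hat\psi_b\ne0$. The Shannon and Meyer bases are examples. Write $z_j$ for the part of a coefficient vector $z$ at scale $j$.

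**Theorem 7.** *Let $s_0,\dots,s_{\ell-1}$ be nonnegative integers with sum $s\ge1$, let $0<\epsilon<1$, and put*
$$\mathcal H=\sum_{j:\,s_j>0}\frac{s_j}{s}\log\frac{s}{s_j}.$$
*There is a random set $\Omega\subseteq G$ with*
$$|\Omega|\le Cs\big(\log(2/\epsilon)+\mathcal H\big)$$
*and the following property. Fix a set $S$ of wavelet indices with at most $s_j$ elements at scale $j$. With probability at least $1-\epsilon$, every coefficient vector supported in $S$ is the unique minimizer of*
$$\sum_jw^j\|z_j\|_1$$
*among the coefficient vectors with the same Fourier data on $\Omega$. For a band-limited basis one may take $w=1$. For any other basis, including the Haar and Daubechies bases, one may take any $w\ge w_0$, where $w_0$ depends only on $N$ and the basis.*

Finally, the grid can be removed. For a finite complex measure on $\mathbb R^D$, write $\hat x(\omega)=\int e(-\omega\cdot u)\,dx(u)$.

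**Theorem 8.** *Let $s,r\ge1$ be integers and let $\Delta>0$. There is a random set $\Omega\subset\mathbb R^D$ with $|\Omega|\le Crs$ and the following property. Fix a set $S$ of at most $s$ points with mutual Euclidean distances at least $\Delta$. With probability at least $1-2^{-r}$, every complex measure supported in $S$ uniquely minimizes the total variation norm among the finite complex measures with the same Fourier data on $\Omega$.*

### A. Discussion

(i) Recovery of every vector on a support of size $s$ requires at least $s$ samples. For fixed $D$ and $r$, Theorems 5 and 8 therefore have the optimal order.

(ii) Theorem 5 covers the whole range between a linear number of samples and constant stability. For $r=\lceil\log(2|G|/s)\rceil$, the factor in (4) is bounded. Section VI shows that the exponent $1/r$ has the right order.

(iii) The entropy $\mathcal H$ is bounded if the budgets are geometrically concentrated, that is, if $s_j\le as\lambda^{|j-j_0|}$ for some $j_0$ and fixed $a$ and $\lambda<1$. This includes the profile $s_j\asymp2^j$ associated with edges in planar images. In every case, $\mathcal H$ is at most the logarithm of the number of occupied scales. For the unweighted program it cannot be removed in general (Section VI).

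(iv) In Theorem 8, the separation determines the size of the frequencies but not their number. Our frequencies can exceed $1/\Delta$ by a factor of order $s^{1/8}$, so the bandwidth is larger than in [7].

## V. Proofs

In Subsections A–C, the constants $c,C>0$ depend only on $d$. In particular, they do not depend on $R_0$, $R$ or $K$.

### A. Kernels and hashes

For an integer $J\ge2$, let
$$F_J(t)=\left(\frac{\sin\pi Jt}{J\sin\pi t}\right)^2=\frac1J\sum_{|j|<J}\left(1-\frac{|j|}J\right)e(jt).$$
Then $0\le F_J(t)\le\min\{1,(2J\|t\|)^{-2}\}$, and $F_J(t)\ge4/\pi^2$ for $\|t\|\le1/(2J)$. For $\|t\|\le1/J$, the terms with $1\le|j|\le J/2$ show that $1-F_J(t)\ge cJ^2\|t\|^2$.

On $\mathbb T^k$, with $k=d$ or $k=L$, put $\Phi_J(z)=\prod_iF_J(z_i)^p$. This polynomial has degree at most $pJ$ in each variable. It takes values in $[0,1]$, equals $1$ at the origin, and satisfies
$$1-\Phi_J(z)\ge c\min\{1,J^2\|z\|^2\}.\tag{5}$$
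For a derivative $\partial^\beta$ of order $|\beta|_1\le2$,
$$|\partial^\beta\Phi_J(z)|\le CJ^{|\beta|_1}(1+J\|z\|)^{-4L}.\tag{6}$$
Indeed, $|F_J'|\le CJ$ and $|F_J''|\le CJ^2$, and every term of the derivative retains the factor $\prod_iF_J(z_i)^{2L}$.

We also need a packing estimate. If points $z_i\in\mathbb T^k$ have mutual distances at least $\rho$ and $\|z_i\|>\rho$, then
$$\sum_i(1+J\|z_i\|)^{-4L}\le C(J\rho)^{-4L}.\tag{7}$$
This holds because at most $C2^{jk}$ of the points lie within $2^j\rho$ of the origin, and $k\le L$.

**Lemma 9.** *The conditioning event in Definition 3 has probability at least $1/2$. With $C_1=2d^2+2d+1$, an $(A,\rho)$-hash satisfies*
$$A|z|\le|Mz|\le C_1A|z|\qquad(z\in\mathbb R^d).\tag{8}$$
*For every $y\in\mathbb T^d$ with $\|y\|>4\rho/A$,*
$$\mathbb P(\|My\|\le4\rho)\le C\rho^L.\tag{9}$$

*Proof.* Since $|M'z|\le d(d+1)A|z|$, the bounds (8) hold for every realization.

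Let $\nu\le2Q$ be prime, so that $\nu\le A/10$. Before conditioning, the rows of $M$ are independent. Each annihilates a given nonzero vector modulo $\nu$ with probability at most $1/\nu+1/A\le3/(2\nu)$. The conditioning event therefore fails with probability at most
$$\sum_{\nu\ge2}\nu^d\left(\frac3{2\nu}\right)^{4d}<\frac12.$$
On that event, $M$ annihilates no nonzero element of $\mathbb T^d$ of order at most $2Q$, because such an element has a multiple of prime order.

For (9) we use the classical division into major and minor arcs.

Suppose first that $\|\nu y\|<1/(2C_1A)$ for some integer $1\le\nu\le2Q$. Write $y=a+z$, where $\nu a=0$ in $\mathbb T^d$ and $|z|<1/(2C_1A\nu)$. Then $|Mz|<1/(2\nu)$. If $a=0$, we obtain
$$\|My\|=|Mz|\ge A\|y\|>4\rho.$$
If $a\ne0$, then $\|Ma\|\ge1/\nu$, and so $\|My\|>1/(2\nu)\ge5\rho$. In either case the probability in (9) is zero.

Otherwise, the points $jy$ with $|j|\le Q$ have mutual distances at least $1/(2C_1A)$. Before conditioning, a row $k$ of $M$ satisfies
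$$|\mathbb E\,e(k\cdot u)|\le\min\{1,(2A\|u\|)^{-d-1}\}\qquad(u\in\mathbb T^d).$$
Since $4\rho\le1/(2Q)$, it follows that
$$\mathbb P(\|k\cdot y\|\le4\rho)\le\frac{\pi^2}4\,\mathbb EF_Q(k\cdot y)\le\frac CQ\sum_{|j|<Q}(1+A\|jy\|)^{-d-1}.$$
At most $C2^{id}$ of the points $jy$ lie within $2^i/A$ of the origin, so the last sum is bounded. The probability is thus at most $C/Q\le C\rho$. We multiply over the $L$ rows. Conditioning costs at most a factor $2$. ∎

### B. A system of peaks

For a smooth function $g$ on $\mathbb T^d$, write
$$[g](y)=\max_{|\beta|_1\le2}K^{-|\beta|_1}|\partial^\beta g(y)|.$$
The next lemma is the main step. It gives each point its own peak, and makes the sum of all sidelobes small together with two derivatives. A union bound over the whole torus would introduce a logarithm. We avoid it by passing the few points that cause large sidelobes to the next level.

**Lemma 10.** *Let $T$ be a fixed asymptotically separated set. With probability at least $7/8$ over the hashes, there are pairwise disjoint closed balls $B_t$, centred at the points $t\in T$, and polynomials $a_t:\mathbb T^d\to[0,1]$ with spectrum in $\Lambda_0$, such that $a_t(t)=1$ and*
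$$1-a_t(y)\ge c\min\{1,K^2\|y-t\|^2\}\qquad(y\in B_t),\tag{10}$$
$$\sum_{t:\,y\notin B_t}[a_t](y)\le C/R_0\qquad(y\in\mathbb T^d).\tag{11}$$

*Proof. Step 1: the fully sampled box.* Let $T_0$ consist of the points with no other point of $T$ within $R_0/K$. For $t\in T_0$, put $a_t(y)=\Phi_K(y-t)$ and give $B_t$ the radius $R_0/(2K)$. Then (5) gives (10). By (6) and (7), these points contribute at most $CR_0^{-4L}$ to (11).

Let $W_R$ denote the set of points that are still unassigned on reaching level $R$. We shall maintain
$$|W_R|\le nR^{-12}.\tag{12}$$
By (2), this holds for $W_{R_0}=T\setminus T_0$.

*Step 2: selection at level $R$.* Condition on the earlier levels and assume (12). Write $M_h=M_{R,h}$. Let $W'$ consist of the points of $W_R$ with no other point of $T$ within $R^{-1/2}/K$. For large $R_0$, (3) gives
$$\frac{8\rho}A\le\frac{8R^{1/L-1}}K\le\frac{R^{-1/2}}{2K}.\tag{13}$$
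Hence (9) applies to the difference of any two distinct points of $W'$.

Call $h$ *good for* $t\in W'$ if $\|M_h(t-u)\|>4\rho$ for all $u\in W'\setminus\{t\}$. Otherwise call it *bad for* $t$.

Choose a grid $\mathcal G\subset\mathbb T^d$ that has a point within $\rho/(C_1A)$ of every point of the torus. By (3), we may take $|\mathcal G|\le CnR^d$. Say that $h$ *hits* $y'\in\mathcal G$ if some $t\in W'$ satisfies
$$\|y'-t\|>4\rho/A,\qquad\|M_h(y'-t)\|\le2\rho.$$
Call $y'$ *overloaded* if at least $R$ indices hit it.

By (9), (12) and (3), a given index is bad for a given $t$ with probability at most $C|W_R|\rho^L\le CR^{-6}$. The same bound holds for hitting a given $y'$. The hashes are independent. So in either case, the probability of at least $R$ such indices is at most
$$\binom HR(CR^{-6})^R\le(CR^{-2})^R\le R^{-R}.$$

We remove two kinds of points from $W'$:

* every $t$ for which at least $R$ indices are bad;
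* for each overloaded $y'$ and each $h$, every $t$ such that $h$ is good for $t$ and $\|M_h(y'-t)\|\le2\rho$.

By the definition of a good index, the second rule removes at most one point for each pair $(y',h)$. For large $R_0$, the expected number of removed points is therefore at most
$$(n+CnR^{d+4})R^{-R}\le nR^{-14}.$$

Let $T_R$ be the set of points that remain, and put $W_{2R}=W_R\setminus T_R$. By Markov's inequality, at most $\frac12n(2R)^{-12}$ points are removed, except with probability $2^{13}R^{-2}$. Together with (2), this gives (12) at $2R$.

For large $R_0$, the failure probabilities sum to at most $1/8$. After the last level, the bound in (12) is less than $1$, so every point has been assigned.

*Step 3: the peaks at level $R$.* For $t\in T_R$, let $a_t(y)$ be the average of $\Phi_J(M_h(y-t))$ over the indices that are good for $t$. There are at least $H/2$ of these. Give $B_t$ the radius $8\rho/A$.

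By (13) and Step 1, every ball has radius less than half the distance from its centre to the rest of $T$. The balls from all levels are thus pairwise disjoint.

For large $K_0$ we have $8C_1\rho\le1/2$. Then (8) gives $\|M_h(y-t)\|\ge A\|y-t\|$ on $B_t$. Since $AJ\ge K$, (5) yields (10).

*Step 4: the sidelobes at level $R$.* Fix $y\in\mathbb T^d$. By (6), (8) and (3),
$$\sum_{t\in T_R:\,y\notin B_t}[a_t](y)\le\frac{CR^2}H\sum_{(t,h)}\big(1+J\|M_h(y-t)\|\big)^{-4L}.\tag{14}$$
The sum on the right is over the pairs with $t\in T_R$, $y\notin B_t$ and $h$ good for $t$.

For fixed $h$, the points $M_h(y-t)$ in this sum have mutual distances greater than $4\rho$. By (7), those of norm greater than $\rho$ contribute at most $C(J\rho)^{-4L}=CR^{-4}$.

Consider the other pairs, for which $\|M_h(y-t)\|\le\rho$. There is at most one for each $h$. Fix a nearest grid point $y'$ to $y$. Any such pair satisfies
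$$\|y'-t\|>7\rho/A,\qquad\|M_h(y'-t)\|\le2\rho.$$
Thus $h$ hits $y'$. Moreover, $y'$ is not overloaded, because $t$ was not removed. There are consequently fewer than $R$ such pairs.

The right side of (14) is therefore at most
$$\frac{CR^2}H\,(R+CHR^{-4})\le\frac CR.$$
Summing over the levels proves (11). ∎

### C. Dual certificates

**Proposition 11.** *Suppose that the conclusion of Lemma 10 holds and that $R_0$ is sufficiently large. For every $\sigma\in\mathbb C^T$ with $\|\sigma\|_\infty\le1$, there is a polynomial $q$ with spectrum in $\Lambda$ such that $q(t)=\sigma_t$ on $T$ and*
$$|q(y)|\le1-c\min\{1,K^2\operatorname{dist}(y,T)^2\}\qquad(y\in\mathbb T^d).$$

*Proof.* Put $\delta=1/R_0$. We look for $q=\sum_ta_tP_t$, where
$$P_t(y)=\gamma_{t,0}+\sum_{i=1}^d\gamma_{t,i}\,\frac{\sin2\pi K(y_i-t_i)}{2\pi}.$$
Such a polynomial has spectrum in $\Lambda$.

Since $a_t$ attains its maximum $1$ at $t$, its gradient vanishes there. By (11), the linear map
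$$\gamma\longmapsto\big(q(t),K^{-1}\nabla q(t)\big)_{t\in T}$$
differs from the identity by at most $C\delta$ in the $\ell^\infty$ operator norm. For large $R_0$, a Neumann series gives coefficients with $q(t)=\sigma_t$ and $\nabla q(t)=0$ on $T$. They differ from $(\sigma_t,0,\dots,0)$ by at most $C\delta$. In particular, $[P_t-\sigma_t]\le C\delta$ everywhere.

Outside all the balls, (11) gives $|q|\le C\delta\le1/2$. On $B_t$, put
$$g=\sum_{u\ne t}a_uP_u,\qquad g_1=P_t+g-\sigma_t.$$
Both $[g]$ and $[g_1]$ are at most $C\delta$ on $B_t$. The interpolation conditions say that $g_1$ and its gradient vanish at $t$. Taylor's theorem and (10) give
$$|g_1(y)|\le C\delta\min\{1,K^2\|y-t\|^2\}\le C\delta\,(1-a_t(y)).$$
Since $q=a_t\sigma_t+a_tg_1+(1-a_t)g$, we conclude that
$$|q|\le a_t+C\delta(1-a_t)\le1-\tfrac12(1-a_t)\quad\text{on }B_t.$$
A second use of (10) finishes the proof. ∎

We now fix $R_0$ and $K_0$. From here on, constants depend only on $D$.

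### D. Return to the signal domain

Say that a lifted multilevel scheme *serves* a nonempty set $S$ if the following holds. For every $\sigma\in\mathbb C^S$ with $\|\sigma\|_\infty\le1$, some linear combination $v$ of the sampled characters satisfies $v_S=\sigma$ and
$$|v(u)|\le1-c\min\{1,K^2\operatorname{dist}(\iota u,\iota S)^2\}\quad\text{for all }u,\tag{15}$$
where $c$ is the constant of Proposition 11.

**Lemma 12.** *For each $s\ge1$, one can choose $K$ with $n\le Cs$ so that the following holds. Let $1\le|S|\le2s$, where $S\subseteq\mathbb Z_N^D$, or $S\subset\mathbb R^D$ is $\Delta$-separated. Then $\iota$ is almost surely injective, and the scheme serves $S$ with probability at least $3/4$. In the finite case, we also have*
$$\mathbb P\big(K\operatorname{dist}(\iota u,\iota S)\le\theta\big)\le2^{-8}\theta^d\qquad(u\notin S,\ \theta>0).\tag{16}$$

*Proof.* We first prove that
$$\mathbb P(\|\iota u\|\le\tau)\le2(4\tau)^d\qquad(\tau>0)\tag{17}$$
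for $u\ne0$ in the finite case, and for $\|u\|_2\ge\Delta$ in the continuous case.

In the finite case, suppose for the moment that $\alpha$ is uniform among all matrices. If $u$ has order $\nu$, then $\iota u$ is uniform on $(\nu^{-1}\mathbb Z/\mathbb Z)^d$. At most $\nu^D$ elements have order $\nu$. So $\alpha$ fails to be injective with probability at most $\sum_{\nu\ge2}\nu^{D-d}<1/2$.

The event $0<\|\iota u\|\le\tau$ is empty if $\tau<1/\nu$. Otherwise its probability is at most $(2\tau+1/\nu)^d\le(3\tau)^d$. Conditioning on injectivity now gives (17).

In the continuous case, the coordinates of $\alpha u$ are independent Gaussians of variance at least $1$. Their densities modulo $1$ are at most $2$, which gives (17). Since $d>D$, almost surely $\alpha$ has rank $D$ and its range contains no nonzero integer vector. Hence $\iota$ is injective.

Put $T=\iota S$. Summing (17) over pairs gives
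$$\mathbb E\operatorname{cr}_T(\lambda)\le8s^2(4\lambda)^d/n.$$
By Markov's inequality and $d\ge26$, condition (2) fails with probability at most
$$C(s/n)^2\Big(R_0^{d+12}+\sum_RR^{12-d/2}\Big)\le C(s/n)^2.$$

Let $K\ge K_0$ be the least integer with $K^d\ge C_2s$, where $C_2$ is a large constant. Then $n\le Cs$, and the last probability is at most $1/8$. Summing (17) over $S$ also gives (16).

The hashes are independent of $\iota$. We may therefore apply Lemma 10 and Proposition 11 to $T$, and take $v=q\circ\iota$. ∎

### E. Proofs of the main results

*Proof of Theorem 5.* We may enlarge $S$ so that $|S|=s$. Put
$$k=24r,\qquad\theta=(s/|G|)^{1/(2r)}.$$
Let $\Omega$ be the union of $2k$ independent schemes from Lemma 12, divided into two batches of $k$. Then $|\Omega|\le Crs$.

By Hoeffding's inequality, at least $k/2$ schemes of the first batch serve $S$, except with probability $\exp(-k/8)$.

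Call $u\notin S$ *exceptional* if $K\operatorname{dist}(\iota u,\iota S)\le\theta$ for at least $k/4$ schemes of the first batch. By (16), this has probability at most
$$2^k(2^{-8}\theta^d)^{k/4}\le2^{-k}s/|G|.$$
The set $E$ of exceptional points thus has at most $s$ elements, except with probability $2^{-k}$.

The second batch is independent of $E$. If $|E|\le s$, one of its schemes serves $S\cup E$, except with probability $4^{-k}$. The three failure probabilities sum to less than $2^{-r}$. Assume that none of these failures occurs.

Fix $\sigma\in\mathbb C^S$ with $\|\sigma\|_\infty\le1$. Let $v'$ be the average of the certificates for $\sigma$ supplied by those schemes of the first batch that serve $S$. If $u\notin S\cup E$, at least $k/4$ of them have modulus at most $1-c\theta^2$ at $u$. Hence $|v'(u)|\le1-c\theta^2/4$.

Let $v''$ be a certificate from the second batch that equals $\sigma$ on $S$ and vanishes on $E$. Both $v'$ and $v''$ are bounded by $1$. So $v=(v'+v'')/2$ has spectrum in $\Omega$ and satisfies
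$$v_S=\sigma,\qquad\|v_{S^c}\|_\infty\le1-\kappa,\qquad\kappa=c'(s/|G|)^{1/r},$$
for a constant $0<c'\le1/2$.

Write $v(u)=\sum_{\omega\in\Omega}\gamma_\omega e(\omega\cdot u/N)$. Parseval's identity gives $\|\gamma\|_2\le1$. Consequently $|\sum_uh(u)\overline{v(u)}|\le\|\hat h_\Omega\|_2$ for every $h\in\mathbb C^G$. Choosing $\sigma$ to be the phase of $h$ on $S$ yields
$$\|h_S\|_1\le(1-\kappa)\|h_{S^c}\|_1+\|\hat h_\Omega\|_2\qquad(h\in\mathbb C^G).\tag{18}$$

The rest is the standard null space argument. For $h=\xi-x$, we have $\|\hat h_\Omega\|_2\le2\eta$. Minimality of $\xi$ gives $\|h_{S^c}\|_1\le\|h_S\|_1+2\|x_{S^c}\|_1$. With (18), this implies
$$\kappa\|h_{S^c}\|_1\le2\|x_{S^c}\|_1+2\eta.$$
Since (18) also gives $\|h\|_1\le2\|h_{S^c}\|_1+2\eta$, we obtain (4). ∎

*Proof of Corollary 6.* Work on the event (18), and suppose that $\hat h$ vanishes on $\Omega\cup\{0\}$. For each $g\in\mathbb C^D$, the Fourier transform of $g\cdot\nabla h$ vanishes on $\Omega$. Apply (18) to this function and average over a standard complex Gaussian $g$. This gives
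$$\sum_{u\in S}\|\nabla h(u)\|_2\le(1-\kappa)\sum_{u\notin S}\|\nabla h(u)\|_2.$$
Thus $\operatorname{TV}(f+h)>\operatorname{TV}(f)$ unless $\nabla h=0$. In that case, $\hat h(0)=0$ forces $h=0$. ∎

*Proof of Theorem 7.* For each subband $b$ of a scale $j$ with $s_j>0$, take a set $\Omega_b\subseteq\mathbb Z_{2^j}^D$ from Theorem 5, with sparsity $\min\{s_j,2^{jD}\}$ and
$$r_j=\left\lceil\log_2\frac{2^Ds}{\epsilon s_j}\right\rceil.$$
If $s_j=0$, take $\Omega_b=\emptyset$. Then $\sum_b|\Omega_b|\le Cs(\log(2/\epsilon)+\mathcal H)$.

There are at most $2^D$ subbands per scale. So with probability at least $1-\epsilon$, inequality (18) holds in every subband, with a common value $\kappa=cN^{-D}$. It is trivial when $s_j=0$. Writing $h_b$ for the coefficients in subband $b$, it implies
$$\|(h_b)_{S^c}\|_1-\|(h_b)_S\|_1\ge\frac\kappa2\|h_b\|_1-2\|(\hat h_b)_{\Omega_b}\|_2.\tag{19}$$

If $h$ is the wavelet coefficient vector of $g\in\mathbb C^G$, Parseval's identity gives
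$$\hat h_b(\zeta)=\frac{2^{jD}}{N^D}\sum_{\omega\equiv\zeta\ (\mathrm{mod}\ 2^j)}\hat g(\omega)\overline{\hat\psi_b(\omega)}.\tag{20}$$

*Band-limited bases.* For every $b$ and $\zeta\in\Omega_b$, sample the at most $2^D$ frequencies that contribute to (20). If $\hat g_\Omega=0$, the last term of (19) vanishes. Summing over $b$ gives $\|h_{S^c}\|_1>\|h_S\|_1$ for $h\ne0$. This proves uniqueness for $w=1$.

*General bases.* In each residue class modulo $2^{j+1}$, fix a representative at which $\hat\phi_{j+1}\ne0$. One exists because the translates of $\phi_{j+1}$ are orthonormal. For each $\zeta\in\Omega_b$, sample the $2^D$ representatives that are congruent to $\zeta$ modulo $2^j$.

Suppose that $\hat g_\Omega=0$. Write $g=g'+g''$, where $g'\in V_{j+1}$ and $g''$ contains the scales finer than $j$. Formula (20) holds with $g'$ in place of $g$. On each class modulo $2^{j+1}$, the function $\hat g'$ is a multiple of $\hat\phi_{j+1}$, so it is determined by its value at the representative. At a sampled representative, this value equals that of $-\hat g''$.

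Hence $(\hat h_b)_{\Omega_b}$ is a linear function of the coefficients at finer scales. Only finitely many such linear maps can occur. There is therefore a constant $\Theta$, depending only on $N$ and the basis, such that
$$\sum_{b\text{ of scale }j}\|(\hat h_b)_{\Omega_b}\|_2\le\Theta\sum_{j'>j}\|h_{j'}\|_1.$$
Multiply (19) by $w^j$ and sum. For $w>1$ we obtain
$$\sum_jw^j\big(\|(h_j)_{S^c}\|_1-\|(h_j)_S\|_1\big)\ge\left(\frac\kappa2-\frac{2\Theta}{w-1}\right)\sum_jw^j\|h_j\|_1.$$
The right side is positive when $h\ne0$ and $w\ge w_0=2+4\Theta/\kappa$. This proves uniqueness. ∎

*Proof of Theorem 8.* We may assume that $S$ is nonempty. Take the union of $r$ independent schemes from Lemma 12. With probability at least $1-2^{-r}$, one of them serves $S$. Its lifting is injective, so its certificates satisfy $|v|<1$ outside $S$.

Let $x$ be supported in $S$, and let $\xi$ have the same data and no larger norm. Choose $v$ to interpolate the phases of $x$. Then
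$$\|x\|=\int\bar v\,dx=\int\bar v\,d\xi\le\int|v|\,d|\xi|\le\|\xi\|\le\|x\|.$$
Equality forces $\xi$ to be supported in $S$. A certificate for the phases of $\xi-x$ now gives $\|\xi-x\|=0$. ∎

## VI. Resolution dependence and lower bounds

We close by showing that the remaining dependence on resolution, confidence and dimension is real. The first two parts below use standard volume arguments (compare [11]).

**Proposition 13.**

*(a) Let $\mathsf A$ be a random $m\times P$ matrix with entries of modulus at most $1$, and let $1\le s<P$. Suppose that some decoder has the following property for each support $S$ of size $s$. With probability at least $1/2$, its $\ell^1$ error is at most $\Gamma\eta$ for all $x$ supported in $S$, all $\eta\ge0$, and all noise of Euclidean norm at most $\eta$. Then*
$$\big(1+2\Gamma\sqrt{m/s}\big)^{2m}\ge\frac12\left(\frac P{4s}\right)^{s/2}.$$

*(b) For any $m\times P$ matrix with $P\ge2$, basis pursuit fails to recover $\mathbf e_u-\mathbf e_{u'}$ for at least a fraction $25^{-m}-1/P$ of the pairs $u\ne u'$.*

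*(c) Let $G=\mathbb Z_2^D$, and let $s\le|G|$ be a power of $2$. Suppose that, for each support of size $s$, some fixed decoder recovers all vectors on that support from a random set of at most $m$ frequencies with probability at least $1/2$. Then $m\ge s\log_2(|G|/(2s))$.*

*Proof.* (a) There are at least $(P/(4s))^{s/2}$ sets of size $s$ whose pairwise intersections have fewer than $s/2$ elements [12, Lemma 10.12]. Fix a realization of $\mathsf A$ for which the guarantee holds on at least half of them.

By averaging over signs, each of these sets carries a vector $x$ with nonzero entries $\pm1$ and $\|\mathsf Ax\|_2\le\sqrt{ms}$. Two such vectors have $\ell^1$ distance greater than $s$. Applying the decoder to the midpoint of their images shows that the images are more than $s/\Gamma$ apart. Comparison of volumes in $\mathbb R^{2m}$ gives the claim.

(b) Give the range of the matrix the quotient norm induced by $\ell^1$. The columns lie in its unit ball, which can be partitioned into at most $5^{2m}$ sets of diameter at most $1$. At least $25^{-m}P^2-P$ ordered pairs of distinct indices have their columns in a common set. For such a pair, the data of $\mathbf e_u-\mathbf e_{u'}$ have a preimage of norm at most $1$, whereas $\|\mathbf e_u-\mathbf e_{u'}\|_1=2$.

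(c) Fix a subgroup $V$ of size $s$, and a realization for which recovery holds on at least half of its cosets. Restriction to $V$ divides the characters into $s$ classes. One class contains at most $m/s$ sampled characters. Choose $\chi$ in that class.

The Fourier transform of $\chi\mathbf 1_{u+V}$ takes the values $\pm s$ on that class and vanishes elsewhere. These signals therefore produce at most $2^{m/s}$ different data vectors. Hence $|G|/(2s)\le2^{m/s}$. ∎

Part (a) shows that, for fixed $m/s$, every decoder amplifies noise by at least a constant times $(|G|/s)^{s/(4m)}$ as $|G|/s\to\infty$. With $m\asymp rs$, this exponent has the same order as the one in (4).

Part (b) shows that the confidence $1-2^{-r}$ requires on the order of $r$ samples once $N$ is large. It also explains the entropy in Theorem 7. Take the one-dimensional Shannon basis, for which the program separates by scale. Place an independent random signal $\mathbf e_u-\mathbf e_{u'}$ at each of the $\lfloor\ell/2\rfloor$ finest scales. If at most $\frac18\ell\log_{25}\ell$ samples are taken, then at least $\ell/4-1$ of these scales receive at most $\frac12\log_{25}\ell$ samples. For a given sampling set, they fail independently, each with probability at least $\ell^{-1/2}-2^{-\ell/2}$. The probability of recovery therefore tends to zero. In this example, on the order of $\ell\log\ell\asymp s\mathcal H$ samples are necessary.

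Part (c) shows that the constant in Theorem 5 must depend on $D$. It also separates two systems of the same size and the same perfect incoherence. For a fixed arbitrary support, the cyclic Fourier transform permits $O(s)$ samples at every resolution, while the Walsh–Hadamard transform requires the logarithm for every sampling strategy and every decoder.
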